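# A Short Proof of Worst-Case Optimal Prefetching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prefetcher hides I/O delays by loading $k$ pages into cache before the next request arrives. Krishnan and Vitter [*SIAM J. Comput.*, 27 (1998), pp. 1617–1636] gave a randomized prefetcher that, on every request sequence, almost surely does as well in the limit as the best finite state prefetcher for that sequence. We give a short, self-contained proof of this theorem for the same algorithm, with any alphabet and cache size. The proof rests on two observations. First, their sampling rule selects the $k$ largest counts after each count is multiplied by independent noise. Second, a finite state opponent has only its current state to distinguish one Lempel–Ziv phrase from another, and one weighted average removes that advantage. No rearrangement of sequences, intermediate Markov prefetcher, or entropy is needed. The proof also removes a factor of $k^2$ from the one-state bound and allows the opponent $n^{o(1)}$ states on $n$ requests. Reusing the noise gives the same guarantees in constant expected time per prefetched page, with only lists and a hash table.

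**Key words.** prefetching, caching, finite state prefetchers, fault rate, prediction, perturbed leader, Lempel–Ziv parsing

**AMS subject classifications.** 68W27, 68W20, 68Q25, 68P20

## 1. Introduction

A program that requests a page missing from its cache suffers a *page fault* and must wait for slow memory. The idle time between requests can be spent loading pages that are likely to be wanted. In *pure prefetching* there is enough idle time to replace the whole cache. The task is then one of prediction: name $k$ of the $\alpha$ pages so that the next request is among them. A useful prefetcher must do this *online*, from past requests alone, and it must decide quickly.

### 1.1. Benchmarks and earlier analyses

An opponent who sees the future never faults, so a weaker benchmark is needed. Vitter and Krishnan [16] studied requests generated by a Markov source. Krishnan and Vitter [10] then dropped all assumptions on the requests and took as the benchmark the best finite state prefetcher (FSP), chosen in hindsight. Their prefetcher $P$ runs a copy of a basic algorithm $P_1$ at each node of the Lempel–Ziv tree [17].

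Their proof has two stages. The first compares $P_1$ with the best fixed cache. It rearranges the requests into a balanced order, shows by two inductions that no exchange lowers the fault rate, and estimates the faults on the balanced sequence. The second stage follows Feder, Merhav, and Gutman [5]. It compares $P$ with Markov prefetchers of order $m$, and compares those with FSPs by means of a product machine, Pinsker's inequality, and the chain rule for entropy.

Online learning has since supplied other algorithms for the first stage. The perturbed leader method of Hannan [6] and Kalai and Vempala [9] has been applied to caching with additive noise [1, 2, 14]. These algorithms are fast and have better one-state bounds than $P_1$. The closest later work on the full problem is by Joshi and Sinha [8], who compete with FSPs by combining another no-regret caching policy with Lempel–Ziv parsing. Their second stage follows the approach of [5], which Merhav and Feder [13] also developed for general losses.

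### 1.2. This paper

We replace each stage by one short lemma.

For the first stage, we observe that $P_1$ is itself a perturbed leader algorithm, with *multiplicative* noise. The representation of weighted sampling that shows this is standard, and the form we need appears in [4, section 2.2]. Lemma 2 then follows the pattern of [9]. Its device of conditioning on the $k$th largest competing score is used for additive noise by Mukhopadhyay and Sinha [14].

For the second stage, Lemma 3 compares an FSP directly with the best assignment of caches to tree nodes. It replaces both comparisons with Markov prefetchers, whichever algorithm runs at the nodes, so it also shortens the route through modern no-regret policies. Its proof is the weighted majority calculation of Littlestone and Warmuth [11], with one expert for each state in which a phrase might begin. Paying about $\log s$ per phrase for one of $s$ unknown states is a familiar idea in data compression [15, 17]. We have not seen it applied to prefetching in this way.

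Section 2 states the results. Sections 3 and 4 describe and analyze $P_1$, and section 5 proves the main theorem. Section 6 treats running time. The only outside results we use are textbook concentration facts and, in section 6, hashing.

## 2. Model and main results

Let $A$ be a set of $\alpha$ pages, and let the cache size satisfy $1\le k<\alpha$. The request sequence $\sigma=\sigma_1\sigma_2\cdots$ is arbitrary but fixed, and $\sigma_1^n$ denotes its first $n$ terms. A request that is not a fault is a *hit*. We write $\mathit{Fault}_B(\sigma_1^n)$ for the fraction of these requests on which prefetcher $B$ faults. It is a random variable if $B$ is randomized.

**Definition 1.** An FSP has a finite set of states, a start state, a deterministic transition function on (state, page) pairs, and a possibly randomized choice of $k$ pages at each state. We let $\mathit{Fault}_{\mathcal F(s)}(\sigma_1^n)$ be the least expected fault rate on $\sigma_1^n$ of an FSP with at most $s$ states.

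The states visited do not depend on the pages chosen, so the minimum is attained by an FSP with one fixed cache per state. We consider only such FSPs.

**Definition 2.** For a word $x$ over $A$, let $\mathit{Top}(x)$ be the largest number of hits that a fixed cache of at most $k$ pages gets on $x$.

Thus $\mathit{Fault}_{\mathcal F(1)}(\sigma_1^n)=1-\mathit{Top}(\sigma_1^n)/n$. Our error terms use the function
$$\rho(y)=\frac{8\alpha\,(2+\ln y)}{\sqrt y},\qquad y\ge1 .$$
Differentiation shows that $\rho(y)$ is nonincreasing and that $y\rho(y)$ is concave.

The first two theorems concern the algorithms $P_1$ and $P$ of [10], which we recall in sections 3 and 5.

**Theorem 1.** *For every $\sigma$ and $n\ge 1$,*
$$\mathbf E\,\mathit{Fault}_{P_1}(\sigma_1^n)\le \mathit{Fault}_{\mathcal F(1)}(\sigma_1^n)+\rho(n).$$
*Almost surely, $\limsup_n\big(\mathit{Fault}_{P_1}(\sigma_1^n)-\mathit{Fault}_{\mathcal F(1)}(\sigma_1^n)\big)\le0$.*

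The error term in [10] is $O(\alpha k^2\log n/\sqrt n)$. The main theorem is the following.

**Theorem 2.** *Let $\ell$ be the average phrase length in the Lempel–Ziv parsing of $\sigma_1^n$. For every $\sigma$, $n\ge2$, and $s\ge1$, we have $\ell=\Omega(\log_\alpha n)$ and*
$$\mathbf E\,\mathit{Fault}_{P}(\sigma_1^n)\le \mathit{Fault}_{\mathcal F(s)}(\sigma_1^n)+\rho(\ell)+\sqrt{\frac{2\ln s}{\ell}}. \tag{1}$$
*Almost surely, for every fixed $s$, and more generally for every $s=s(n)=n^{o(1)}$,*
$$\limsup_{n\to\infty}\big(\mathit{Fault}_{P}(\sigma_1^n)-\mathit{Fault}_{\mathcal F(s)}(\sigma_1^n)\big)\le0. \tag{2}$$

Statement (2) is the sense in which [10] proves convergence to the finite state fault rate. It is necessarily one-sided: for $k=1$ and $\sigma=0101\cdots$, the benchmark tends to $1/2$ when $s=1$ and equals $0$ when $s=2$.

A *Markov source*, as in [16], draws each page from a distribution attached to its current state. It has finitely many states, and the state and page determine the next state.

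**Corollary 1.** *Let $\sigma$ come from a Markov source $M$, and let $F_M$ always cache the $k$ likeliest pages at the current state of $M$. Almost surely, $\mathit{Fault}_P(\sigma_1^n)-\mathit{Fault}_{F_M}(\sigma_1^n)\to0$. Any online prefetcher, even one that knows $M$, almost surely does no better in the limit.*

For running time we use a version $P^*$ of $P$ that reuses its random choices.

**Theorem 3.** *The prefetcher $P^*$ satisfies (1) and (2). It takes $O(k)$ expected time per request, that is, constant expected time per prefetched page, independent of $\alpha$ and $k$.*

With unit-cost real arithmetic, $P^*$ can be given exactly the cache distribution of $P$ at every step. A discrete choice of noise proves Theorem 3 using only $O(\log(\alpha n))$-bit integers. In [10] the time bound is obtained for independent draws, using the dynamic sampler of [12]. We neither use nor reprove that implementation.

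We will need Hoeffding's inequality [7]: if the variables $Y_u\in[0,b_u]$ are independent and $y>0$, then
$$\Pr\Big(\sum_u (Y_u-\mathbf EY_u)\ge y\Big)\le\exp\Big(-2y^2\Big/\sum_u b_u^2\Big). \tag{3}$$

## 3. The algorithm $P_1$ as a perturbed leader

Algorithm $P_1$ divides time into *epochs*, called $r$-subsequences in [10]. Epoch $0$ consists of the first two requests. For $j\ge1$, epoch $j$ consists of requests $4^{j-1}+2$ through $4^j+1$. It has exponent $r=2^j$ and length at most $r^2$.

Let $f_i$ count the requests for page $i$ so far in the current epoch. Before each request, $P_1$ uses fresh randomness to draw $k$ pages without replacement, with probabilities proportional to $f_i^{\,r}$. If fewer than $k$ counts are positive, it takes all pages of positive count. We leave any remaining slots empty, and we leave the cache empty in epoch $0$. Filling these slots in any way can only remove faults.

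**Definition 3.** Given positive *multipliers* $X_i$, the *score* of page $i$ is $f_iX_i$. The *leaders* are the $k$ pages of highest positive score, or all pages of positive score if there are fewer than $k$. Ties are broken by a fixed order on $A$.

The analysis needs multipliers that are close to $1$ but not too concentrated.

**Definition 4.** A positive random variable $X$ is *admissible* for $r$ if

- (a) $\mathbf E|X-1|\le 3/r$, and
- (b) $\Pr\big(fX\le\theta\le(f+1)X\big)\le 2r/f$ for all $\theta\ge0$ and all integers $1\le f\le r^2$.

**Lemma 1.** *Let $r\ge2$ and $X_i=\xi_i^{-1/r}$, where the $\xi_i$ are independent exponential variables of mean $1$. Then the set of leaders is distributed as the cache of $P_1$, and each $X_i$ is admissible.*

*Proof.* Among pages of positive count, decreasing order of $f_iX_i$ is increasing order of $\xi_i/f_i^{\,r}$. The latter variables are independent exponentials with rates $f_i^{\,r}$. The smallest belongs to page $i$ with probability proportional to $f_i^{\,r}$, and by memorylessness the same rule then applies to the remaining pages. This is sampling without replacement.

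For (a), use $1-y^{-1/r}\le(\ln y)/r\le y/r$ for $y\geq1$ to get
$$\mathbf E|X_i-1|\le\int_0^1(y^{-1/r}-1)\,dy+\int_1^\infty\frac yr\,e^{-y}\,dy\le\frac1{r-1}+\frac1r\le\frac3r .$$
The event in (b) confines $\ln\xi_i$ to an interval of length $r\ln(1+1/f)\le r/f$, and $\ln\xi_i$ has density $\exp(y-e^y)\le1$. ∎

## 4. One-state case: $P_1$ vs. $\mathcal F(1)$

The expected number of hits depends only on the distribution of the cache at each separate step. By Lemma 1, we may therefore compute it with the multipliers held fixed throughout an epoch. Below, $[\,\cdot\,]$ denotes the indicator of an event.

**Lemma 2.** *Let $r\ge2$ and $1\le m\le r^2$, and let the multipliers be independent and admissible for $r$. Starting from zero counts, let $C_t$ be the set of leaders after requests $a_1,\dots,a_t$. Then*
$$\sum_{t=1}^m\Pr(a_t\in C_{t-1})\ \ge\ \mathit{Top}(a_1\cdots a_m)-2\alpha r(2+\ln m).$$

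*Proof.* We first count the requests whose page is a leader just *after* the request. Let $\Phi_t$ be the total score of $C_t$ at time $t$. This is the largest total score of any set of at most $k$ pages. Request $t$ adds $X_{a_t}$ to the score of $a_t$ and changes no other score, so
$$\Phi_t\le\Phi_{t-1}+X_{a_t}[a_t\in C_t].$$
If $C$ is a best fixed cache, it follows that
$$\sum_t X_{a_t}[a_t\in C]\ \le\ \Phi_m\ \le\ \sum_tX_{a_t}[a_t\in C_t].$$
Replacing each $X_{a_t}$ by $1$ changes the difference between the two sums by at most $\sum_t|X_{a_t}-1|$. Taking expectations and using (a), we obtain
$$\mathit{Top}(a_1\cdots a_m)-\sum_t\Pr(a_t\in C_t)\le 3m/r\le3r. \tag{4}$$

It remains to count the requests that turn their page into a leader. Suppose that $a_t=i$ has been requested $f\ge1$ times before, and let $\theta$ be the $k$th largest score among the other pages. If $fX_i>\theta$, then $i\in C_{t-1}$. If $(f+1)X_i<\theta$, then $i\notin C_t$. Since $\theta$ is independent of $X_i$, property (b) gives $\Pr(i\in C_t\setminus C_{t-1})\le2r/f$. We charge $1$ for the first request to each page and sum over $f$ and $i$:
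$$\sum_t\Pr(a_t\in C_t\setminus C_{t-1})\le\alpha+2\alpha r(1+\ln m). \tag{5}$$
The lemma follows by adding (4) and (5), because $3r+\alpha\le2\alpha r$ when $\alpha,r\ge2$. ∎

*Proof of Theorem 1.* Let $J$ be the last epoch that meets $\sigma_1^n$. Then $4^{J-1}\le n$, so $\sum_{j=0}^J2^j\le4\sqrt n$. On the part of epoch $j$ within $\sigma_1^n$, the expected hits of $P_1$ fall short of those of any fixed cache by at most $2\alpha2^j(2+\ln n)$. This is Lemma 2 for $j\ge1$, and it is trivial for $j=0$. The total shortfall is at most $8\alpha\sqrt n\,(2+\ln n)=n\rho(n)$.

In the actual algorithm, faults at different steps are independent. By (3), the fault rate exceeds its mean by $\varepsilon$ with probability at most $e^{-2\varepsilon^2n}$. The Borel–Cantelli lemma gives the almost sure statement. ∎

## 5. General case: $P$ vs. $\mathcal F(s)$

The Lempel–Ziv parsing cuts $\sigma$ into *phrases*. Each phrase is the shortest nonempty prefix of the remaining input that is not an earlier phrase. Let $c$ be the number of phrases in $\sigma_1^n$, counting a final incomplete one, so that $\ell=n/c$.

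The *context* $z_t$ of request $t$ is the part of its phrase that precedes it. Contexts are nodes of the Lempel–Ziv tree. Let $x(z)$ be the subsequence of requests in $\sigma_1^n$ that have context $z$. For example, the parsing $(1)(0)(11)(10)(110)$ gives $x(\text{empty})=10111$, $x(1)=101$, and $x(11)=0$.

Prefetcher $P$ keeps an independent copy of $P_1$ for each context $z$. That copy sees and serves exactly the requests in $x(z)$. By Theorem 1, $P$ gets nearly $\sum_z\mathit{Top}(x(z))$ hits or more in expectation. We show that no FSP gets many more than this sum.

**Lemma 3.** *If an FSP with at most $s$ states gets $H$ hits on $\sigma_1^n$, then*
$$H\le\sum_z\mathit{Top}(x(z))+\sqrt{2nc\ln s}.$$

*Proof.* Fix $\lambda>0$. Let $h_q(w)$ be the number of hits of the FSP on the word $w$ when it starts in state $q$, and put
$$W(w)=\sum_q(1+\lambda)^{h_q(w)} .$$
Associate a random cache with each context $z$ as follows. Choose $q$ with probability $(1+\lambda)^{h_q(z)}/W(z)$, run the FSP on $z$ from $q$, and take the cache of the state it reaches. Let $p(a\mid z)$ be the probability that this cache contains $a$. Its distribution depends only on $z$, and no cache gets more than $\mathit{Top}(x(z))$ hits on $x(z)$. Hence
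$$\sum_{t=1}^np(\sigma_t\mid z_t)\le\sum_z\mathit{Top}(x(z)). \tag{6}$$

Appending $a$ to $z$ multiplies by $1+\lambda$ exactly those terms of $W(z)$ whose cache contains $a$. Therefore
$$W(za)=W(z)\big(1+\lambda p(a\mid z)\big)\le W(z)\,e^{\lambda p(a\mid z)}.$$
On the empty word, $W\le s$. So if the FSP, in its run on $\sigma_1^n$, enters a phrase $w$ in state $q$, then
$$h_q(w)\ln(1+\lambda)\le\ln W(w)\le\ln s+\lambda\sum_{t}p(\sigma_t\mid z_t),$$
where $t$ ranges over the positions of that phrase. Sum this over the $c$ phrases and divide by $\lambda$. Using (6), $\ln(1+\lambda)\ge\lambda-\lambda^2/2$, and $H\le n$, we get
$$H\le\sum_z\mathit{Top}(x(z))+\frac{c\ln s}{\lambda}+\frac{\lambda n}2 .$$
Taking the infimum over $\lambda>0$ proves the lemma. ∎

*Proof of Theorem 2.* Suppose that $d$ distinct contexts occur, and write $n_z=|x(z)|$ for each of them. Every context is empty or is one of the first $c-1$ phrases, so $d\le c$. By Theorem 1, the expected hits of $P$ fall short of $\sum_z\mathit{Top}(x(z))$ by at most
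$$\sum_zn_z\,\rho(n_z)\le n\,\rho(n/d)\le n\,\rho(\ell).$$
Here we used the concavity of $y\rho(y)$ and then the monotonicity of $\rho$. Combining this with Lemma 3 and dividing by $n$ gives (1).

To bound $\ell$ we use the usual counting argument [17]. Let $L=\frac12\log_\alpha n$. Complete phrases are distinct, so at most $2\alpha^L=2\sqrt n$ of them have length at most $L$. At most $n/L$ are longer. Thus $c\le1+2\sqrt n+n/L=O(n/\log_\alpha n)$, and $\ell=\Omega(\log_\alpha n)$.

The error in (1) therefore tends to $0$ whenever $\ln s=o(\log n)$. The faults of $P$ at different steps are independent. As in the proof of Theorem 1, it follows that $\limsup_n(\mathit{Fault}_P-\mathbf E\,\mathit{Fault}_P)\le0$ almost surely. This event does not involve $s$, and on it (1) implies (2). ∎

*Proof of Corollary 1.* Given the past, any online prefetcher $B$ is at least as likely as $F_M$ to fault on the next request. So the number of faults of $B$ minus that of $F_M$ is a nonnegative term plus a martingale with bounded increments. Such a martingale is $o(n)$ almost surely, which gives $\liminf_n(\mathit{Fault}_B-\mathit{Fault}_{F_M})\ge0$. Since $F_M$ is an FSP, conditioning on $\sigma$ and applying (2) gives the matching upper bound for $B=P$. ∎

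## 6. Constant time per prefetched page

In section 4 we held the multipliers fixed for the sake of the analysis. Prefetcher $P^*$ actually holds them fixed, as the additive schemes of [9, 14] do with their noise. It uses one independent admissible multiplier for each context, epoch, and page, and it prefetches the leaders of the current context.

With the multipliers of Lemma 1, the cache of $P^*$ is distributed at each step as that of $P$. To avoid real numbers, we can instead take $X=Y/r^2$, where $Y$ is uniform on the $r$ integers $r^2-r+1,\dots,r^2$. Property (a) is immediate. If two values $y<y'$ of $Y$ both satisfy the event in (b), then $fy'\le(f+1)y$, so $y'-y\le r^2/f$. At most $r^2/f+1\le2r^2/f$ of the $r$ values therefore satisfy it, which proves (b). Drawing $Y$ takes $\log_2r$ random bits, and the scaled scores $fY$ are integers no larger than $r^4\le16n^2$.

*Proof of Theorem 3.* We check the running time first. Each context stores its number of visits, its epoch, and a list of its leaders. A hash table, keyed by a context's identifier and a page, stores the child context, multiplier, score, and epoch of last update. A score that is missing or belongs to an earlier epoch is read as $0$. A multiplier is drawn when it is first needed in an epoch. Starting a new epoch thus requires only doubling $r$ and emptying one list.

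A request adds one multiplier to one score. The new leaders are then the best $k$ among the old leaders and the requested page, and one scan of the list finds them. We next move to the child context, or create it and return to the root, and output the list stored there. All this takes $O(k)$ time plus $O(1)$ table operations. Each table operation takes constant expected time with universal hashing [3], if enlargement of the table is spread over the insertions in the usual way.

Bound (1) holds for $P^*$ because its proof used the one-state algorithm only through Lemma 2.

For (2), faults at different steps may now be dependent, but the numbers of faults in different contexts are still independent. A context occurs at most once per phrase, so $\sum_zn_z^2\le cn$. Let $\Delta_n$ be the number of faults on $\sigma_1^n$ minus its mean, and fix $\varepsilon>0$. By (3),
$$\Pr(\Delta_n\ge\varepsilon n)\le e^{-2\varepsilon^2\ell}\le n^{-\gamma}$$
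for some $\gamma=\gamma(\varepsilon,\alpha)>0$. These bounds are summable along $N_j=\lceil(1+\varepsilon)^j\rceil$. Hence, almost surely, $\Delta_{N_j}<\varepsilon N_j$ for all large $j$.

Each request changes $\Delta_n$ by at most $1$, and $N_j\le n<N_{j+1}$ implies $n-N_j\le\varepsilon N_j$. Thus $\limsup_n\Delta_n/n\le2\varepsilon$ almost surely. Letting $\varepsilon$ tend to $0$ along a sequence and applying (1) proves (2). ∎

## 7. Conclusions

The optimality of the Krishnan–Vitter prefetcher follows from two telescoping arguments. One tracks the total score of the leaders through an epoch. The other tracks the total weight of the opponent's possible starting states through a phrase. The second argument does not involve the online algorithm, so it turns any one-state guarantee into a finite state guarantee at an additional cost of $\sqrt{2\ln s/\ell}$ in fault rate. We have not tried to optimize the dependence on $\alpha$, and it would be interesting to determine the correct dependence for $P_1$ itself.
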